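# Tight Trade-offs for Degree-Constrained Spanning Trees with Several Cost Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well one spanning tree of small degree can serve several cost objectives at once. Each objective is a monotone symmetric norm of the edge costs, such as the total cost or the bottleneck cost. Each is compared with its own optimum over spanning trees of maximum degree $b$. Ravi, Marathe, Ravi, Rosenkrantz and Hunt obtained ratio two for total and bottleneck cost together, under the triangle inequality. We determine how far this guarantee can be improved and extended.

For $b\ge3$ and $0<\delta\le1/2$, ratio $1+\delta$ in every norm requires degree $\Theta(b\log(1/\delta))$ in the worst case. In general graphs, degree $b+s$ with $5\le s\le b$ permits ratio $\Theta(\sqrt{b/s})$ and no better. Both lower bounds are unconditional, and both are matched by polynomial-time algorithms. Under the triangle inequality, with no degree violation and $b\ge24$, the best total-cost ratio that can accompany bottleneck ratio $\alpha\in[1,2]$ is $2/\alpha\pm O(1/b)$.

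*Keywords:* Network design, Degree constraints, Simultaneous approximation, Lower bounds.

## 1 Introduction and Motivation

A minimum spanning tree minimizes the total cost, the largest edge cost, and every other monotone symmetric norm of the edge costs. A designer who uses one need not decide which of these objectives matters. Once degrees are bounded, different objectives may call for different trees.

Ravi, Marathe, Ravi, Rosenkrantz and Hunt [14] gave two kinds of guarantees for degree-bounded spanning trees. In general graphs they approximate the total cost while exceeding the degree bound by a factor of $O(\log n)$. Under the triangle inequality, their Proposition 6.1 meets a degree bound $b\ge3$ exactly and comes within a factor of two in both total and bottleneck cost. Each short-cut in that construction at most doubles the edge it replaces, so the factor of two holds in every monotone symmetric norm.

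The first guarantee has since been improved to its limit: degree $b+1$ suffices for optimal total cost [15]. One might hope that the second improves in the same way, so that a few extra edges per node make a single tree optimal for all objectives.

We show that this is false. Even under the triangle inequality, and with polynomially bounded integer costs, such a tree may need degree $\Omega(b\log n)$. Without the triangle inequality, an additive constant in the degree does not even give a ratio independent of $b$. We also show that these bounds are tight.

Section 2 gives the definitions, Section 3 states the results, and Section 4 reviews earlier work. Sections 5 and 6 prove the upper bounds for general and metric costs. Section 7 constructs the examples, and Section 8 lists what remains open.

## 2 Basic Definitions and Problem Formulations

An instance consists of a graph on $n\ge2$ nodes, nonnegative edge costs $c$, and an integer $b$. A *$D$-tree* is a spanning tree of maximum degree at most $D$. We assume throughout that a $b$-tree exists. An instance is *metric* if the graph is complete and $c$ obeys the triangle inequality. We write $m=n-1$ and $z^+=\max(z,0)$.

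A *norm* always means a monotone symmetric norm on $\mathbb R^m$, and $\|T\|$ is the norm of the vector of edge costs of $T$. The *ratio* of a spanning tree $T$ in a norm is
$$\|T\|\,/\,\min\{\|T'\|:T'\text{ is a }b\text{-tree}\}.$$
The denominator refers to degree $b$ even when $T$ has larger degree. When it is zero, a bound on the ratio means that $\|T\|=0$.

Let $\mathrm{top}_\ell(T)$ be the total cost of the $\ell$ costliest edges of $T$. Thus $\mathrm{top}_1$ is the bottleneck cost and $\mathrm{top}_m$ is the total cost. We use three standard facts; see [11] for the first two.

- **(F1)** If $\mathrm{top}_\ell(T)\le\gamma\,\mathrm{top}_\ell(T')$ for all $\ell$, then $\|T\|\le\gamma\|T'\|$ in every norm.
- **(F2)** $\mathrm{top}_\ell(T)\le\ell t+\sum_{e\in T}(c(e)-t)^+$ for all $t\ge0$, with equality when $t$ is the $\ell$th largest cost in $T$.
- **(F3)** For every $i$, a minimum spanning tree minimizes the $i$th largest edge cost among all spanning trees.

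## 3 Summary of Results

### 3.1 Lower Bounds

Our lower bounds assert that certain trees do not exist. They need no complexity assumption.

**Theorem 3.1** *Let $b\ge3$ and $r\ge1$ be integers. There is a metric instance in which every spanning tree of maximum degree at most $r(b-1)/2$ has ratio at least $1+2^{-11r}$ in some $L_p$ norm.*

*Moreover, for all large $n$ and $3\le b\le\sqrt n$, there is a metric instance on $n$ nodes, with integer costs at most $n$, in which ratio at most one in all $L_p$ norms requires degree $\Omega(b\log n)$.*

**Theorem 3.2** *Let $b\ge3$ and $s\ge1$ be integers, and let $A>0$. There is an instance in which every $(b+s)$-tree has bottleneck ratio at least $A$ or total-cost ratio at least $(b-1)/(2sA)$. In particular, one of the two ratios can be forced to be at least $\sqrt{(b-1)/(2s)}$.*

**Theorem 3.3** *Let $b\ge3$, $1\le\alpha<2$ and $\gamma<2/\alpha-2/(b+1)$. There is a metric instance in which every $b$-tree of bottleneck ratio at most $\alpha$ has total-cost ratio greater than $\gamma$.*

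### 3.2 Matching Upper Bounds

**Theorem 3.4** *There is a polynomial-time algorithm that, given an instance and $0<\delta\le1/2$, finds a spanning tree of degree $O(b\log(1/\delta))$ with ratio at most $1+\delta$ in every norm. For integer costs at most $W$, where $W\ge1$, it achieves ratio at most one in every norm with degree $O(b\log(nW))$.*

**Theorem 3.5** *Let $s\ge5$ be an integer and let $K=3+\lceil(b+1)/(s-4)\rceil$. Given an instance, each of the following can be found in polynomial time.*

1. *A $(b+s)$-tree with ratio at most $14\sqrt K$ in every norm.*
2. *For a given $\alpha\ge1$, a $(b+s)$-tree with bottleneck ratio at most $\alpha$ and total-cost ratio at most $1+K/\alpha$.*

**Theorem 3.6** *Let $b\ge24$ and $1\le\alpha\le2$. Every metric instance has a $b$-tree with bottleneck ratio at most $\alpha$ and total-cost ratio at most $2/\alpha+O(1/b)$.*

Together these give the following worst-case trade-offs.

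| Requirement | Range | Best possible |
|---|---|---|
| Ratio $1+\delta$ in every norm | $b\ge3$, $0<\delta\le1/2$ | degree $\Theta(b\log(1/\delta))$ |
| Ratio $1$ in every norm | integer costs at most $n$, $3\le b\le\sqrt n$ | degree $\Theta(b\log n)$ |
| Degree $b+s$ | $5\le s\le b$ | ratio $\Theta(\sqrt{b/s})$ in every norm |
| Degree $b+s$, bottleneck ratio $\alpha$ | $5\le s\le b$, $\alpha\ge1$ | total-cost ratio $\Theta(1+b/(s\alpha))$ |
| Degree $b$, bottleneck ratio $\alpha$ | metric, $b\ge24$, $1\le\alpha\le2$ | total-cost ratio $2/\alpha\pm O(1/b)$ |

In the first row, the lower bound for $\delta\ge2^{-11}$ comes from a star with $b$ leaves.

## 4 Related Work

For a single objective, Fürer and Raghavachari [7] obtained degree $b+1$ without costs, and Goemans [10] obtained degree $b+2$ at optimal cost. Singh and Lau [15] gave a polynomial-time algorithm that finds a $(b+1)$-tree no costlier than the cheapest $b$-tree.

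For metric costs and exact degree bounds, Fekete et al. [5] refined the short-cutting of [14], and Chan, Fung, Lau and Yung [4] obtained total-cost ratio $1+1/(b-1)$. The bottleneck objective is studied in [1, 3]. We know of no earlier tight trade-off between the degree and several cost objectives.

Existence questions for two objectives have been studied for other problems. Khuller, Raghavachari and Young [12] balance the weight of a tree against distances from its root. Stein and Wein [16] splice schedules that are optimal for different objectives. Simultaneous approximation of many norms was developed in [2, 8].

We borrow the short-cutting of claws from [14] and a rounding theorem from Király, Lau and Singh [13]. The priority rule in Section 5.2 is inspired by Fleiner's matroid kernels [6]. The selection of scales in Section 5.3 follows an idea used by Goel and Post [9].

## 5 Degree-Constrained Trees in General Graphs

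### 5.1 High Level Description

We begin with one good tree for each norm $\mathrm{top}_\ell$. Trees suited to large $\ell$ supply most of the output. Their few expensive edges are removed, and trees suited to smaller $\ell$ repair the gaps. A repair may overload a node and so force further repairs. The main step is to bound this chain reaction at all scales together.

For each edge cost $t$, run the Singh–Lau algorithm with costs $(c(e)-t)^+$. Call the resulting $(b+1)$-trees *reference trees*. For $0\le\ell\le m$, let $h(\ell)$ be the least value of $\mathrm{top}_\ell$ among them, attained by $R_\ell$.

By (F2), $h(\ell)\le\mathrm{top}_\ell(T')$ for every $b$-tree $T'$. By (F1), a tree $T$ therefore has ratio at most $\gamma$ in every norm if
$$\mathrm{top}_\ell(T)\le\gamma h(\ell)\qquad(1\le\ell\le m).$$

As a minimum of concave nondecreasing sequences, $h$ is concave and nondecreasing, with $h(0)=0$. Hence $a(\ell)=h(\ell)/\ell$ is nonincreasing, and $h(\ell)\le h(\ell-1)+h(1)$. If $h(1)=0$ we output $R_1$, so assume $h(1)>0$.

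### 5.2 A Procedure to Merge Forests

We need the following result. Its algorithm rounds a linear program, so fractional feasibility suffices.

**Theorem 5.1 ([13])** *Suppose that subsets $S_i$ of the ground set of a matroid have integer bounds $g_i$, and that each element lies in at most $\Delta$ of the subsets. If some point $x$ of the base polytope satisfies $x(S_i)\le g_i$ for all $i$, then a base with at most $g_i+\Delta-1$ elements in each $S_i$ can be found in polynomial time.*

**Lemma 5.2** *Let $B\ge1$ and $\sigma\ge2$ be integers, and put $K=3+\lceil B/(\sigma-1)\rceil$. Let $F_0,\dots,F_L$ be forests of maximum degree at most $B$, with $|F_i|=m-q_i$ and $q_0=0$. In polynomial time one can find a $(B+\sigma+2)$-tree that is a disjoint union of sets $E_i\subseteq F_i$ satisfying*
$$|E_i|\le Kq_{i+1}\qquad(0\le i<L).$$

**Proof:** Make the forests disjoint by taking parallel copies of shared edges. Let $P$ be the forest polytope of their union. We define a map from $P$ to itself.

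Given $x\in P$, let $y_i(v)$ be the $x$-weight of the edges of $F_0\cup\dots\cup F_{i-1}$ at $v$. Put $\rho_i(v)=(y_i(v)-\sigma)^+/B$. Give each edge $e=vw$ of $F_i$ the capacity
$$u_e=(1-\rho_i(v)-\rho_i(w))^+.$$
Start from the zero vector and scan the edges in a fixed order: those of $F_L$, then those of $F_{L-1}$, and so on. Raise each coordinate as far as its capacity and $P$ allow. The result is the image of $x$.

Each new coordinate is a minimum of finitely many continuous functions of $x$ and the earlier coordinates. The map is therefore continuous, and by Brouwer's theorem it has a fixed point $x$.

In a polymatroid, all maximal vectors below a given vector have the same sum. The restriction of $u$ to the forest $F_i$ lies in $P$, so
$$x(F_i\cup\dots\cup F_L)\ge u(F_i).\tag{1}$$
Since $u=1$ on $F_0$, the total weight of $x$ is $m$. Thus $x$ is a fractional spanning tree.

We have $y_0(v)=0$ and
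$$y_{i+1}(v)\le y_i(v)+\bigl(B-(y_i(v)-\sigma)^+\bigr)^+.$$
By induction, $y_i(v)\le B+\sigma$ for all $i\le L+1$. In particular, all degrees of $x$ are at most $B+\sigma$.

Fix $1\le i\le L$, and put
$$M=x(F_0\cup\dots\cup F_{i-1}),\qquad U=\{v:y_i(v)>\sigma\},\qquad Z=\sum_{v\in U}(y_i(v)-\sigma).$$
The degree bound on $F_i$ gives $u(F_i)\ge m-q_i-Z$. By (1), $M\le q_i+Z$.

The edges with both ends in $U$ have weight at most $|U|$. Hence $\sum_{v\in U}y_i(v)\le M+|U|$, that is, $Z\le M-(\sigma-1)|U|$. It follows that $(\sigma-1)|U|\le q_i$. Since $Z\le B|U|$,
$$M\le q_i+\frac{Bq_i}{\sigma-1}\le(K-2)q_i.$$

Discard each $F_i$ with $q_{i+1}=0$, on which $x$ vanishes. Apply Theorem 5.1 with bound $B+\sigma$ at each node and bound $(K-2)q_{i+1}$ on each remaining $F_i$ with $i<L$. Here $\Delta=3$, and $(K-2)q_{i+1}+2\le Kq_{i+1}$. The fixed point only certifies that the linear program is feasible, and need not be computed. □

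### 5.3 Small Degree Violation

We now prove Theorem 3.5. We use Lemma 5.2 with $B=b+1$ and $\sigma=s-3$, which gives degree $b+s$ and the stated value of $K$.

For Part 2, let $F_0=R_1$, and let $F_1$ consist of the edges of $R_m$ of cost at most $\alpha h(1)$. Then $q_1\le h(m)/(\alpha h(1))$. The merged tree has bottleneck cost at most $\alpha h(1)$ and total cost at most
$$h(m)+Kq_1h(1)\le(1+K/\alpha)h(m).$$

For Part 1, put $\ell_0=1$. Let $\ell_{i+1}$ be the least $\ell\le m$ for which
$$h(\ell)\ge2h(\ell_i)\quad\text{and}\quad a(\ell)\le a(\ell_i)/2.\tag{2}$$
Let $\ell_J$ be the last index so defined, and put $\ell_{J+1}=m$. Write $h_i=h(\ell_i)$ and $a_i=a(\ell_i)$, and define $g_i(\ell)=\min(\ell a_i,h_{i+1})$.

**Claim 5.3** *For $1\le\ell\le m$, we have $\sum_{i=0}^Jg_i(\ell)\le7h(\ell)$.*

**Proof:** Choose $j\le J$ with $\ell_j\le\ell\le\ell_{j+1}$. By (2), the terms with $i<j$ sum to at most $2h_j\le2h(\ell)$. Those with $i>j$ sum to at most $2\ell a_{j+1}\le2h(\ell)$.

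It remains to show that $g_j(\ell)\le3h(\ell)$. This is clear if $\ell=\ell_{j+1}$. Otherwise $\ell'=\ell_{j+1}-1$ is at least $\ell$ and fails one of the conditions in (2). If it fails the first, then $h_{j+1}\le h(\ell')+h(1)\le3h_j\le3h(\ell)$. If it fails the second, then $\ell a_j\le2\ell a(\ell')\le2h(\ell)$. □

Let $F_0=R_1$. For $0\le i\le J$, let $F_{i+1}$ consist of the edges of $R_{\ell_{i+1}}$ of cost at most $\sqrt K\,a_i$. Each omitted edge costs more than $a_{i+1}$, so it is among the $\ell_{i+1}$ costliest edges of that tree. Therefore
$$q_{i+1}\sqrt K\,a_i\le h_{i+1}.\tag{3}$$

Merge these forests into a tree $T$, and consider its $\ell$ costliest edges. Call an edge of $E_i$ *cheap* if $i\le J$ and its cost is at most $a_i$. By (3), the cheap edges of $E_i$ contribute at most
$$a_i\min(\ell,Kq_{i+1})\le\sqrt K\,g_i(\ell).$$
All edges of $E_0$ are cheap. For $i\ge1$, the other edges of $E_i$ are among the $\ell_i$ costliest edges of $R_{\ell_i}$. They contribute at most
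$$\min(\ell\sqrt K\,a_{i-1},h_i)\le\sqrt K\,g_{i-1}(\ell).$$
Claim 5.3 now gives $\mathrm{top}_\ell(T)\le14\sqrt K\,h(\ell)$. This proves Theorem 3.5. □

### 5.4 A Halving Lemma

One additional reference tree halves the largest error, provided that it is chosen correctly.

**Lemma 5.4** *For integers $1\le p\le m$ and $t\ge0$, one can find, using at most $t$ minimum spanning tree computations, a $(t+1)(b+1)$-tree $S$ with*
$$\mathrm{top}_\ell(S)\le h(\ell)+2^{-t}h(p)\qquad(0\le\ell\le p).$$

**Proof:** For $t=0$, take $S=R_p$. Now suppose that $\mathrm{top}_\ell(S)-h(\ell)\le\eta$ for all $\ell\le p$. If this error never exceeds $\eta/2$, keep $S$. Otherwise let $k$ be the least index at which it does, and replace $S$ by a minimum spanning tree of $S\cup R_k$. The degree grows by at most $b+1$.

By (F3), no entry of the sorted cost vector increases. The decrease in $\mathrm{top}_\ell$ is therefore nonnegative and nondecreasing in $\ell$. At $\ell=k$ it exceeds $\eta/2$, because the new value is at most $h(k)$. So every error is now at most $\eta/2$. □

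### 5.5 Ratios Close to One

We prove Theorem 3.4 by applying Lemma 5.4 at each scale and merging the results.

Let $\Lambda=2^\lambda$ be the least power of two that is at least $20/\delta$. Put $p_0=1$, and let $p_{j+1}$ be the least $\ell\le m$ with $h(\ell)\ge\Lambda h(p_j)$. Let $p_J$ be the last index so defined, and put $p_j=m$ for $j>J$. Then
$$h(p_{j+1})\le2\Lambda h(p_j)\quad(j\ge0),\qquad p_{j+1}\ge\Lambda p_j\quad(j<J).\tag{4}$$
Let $B=(4\lambda+4)(b+1)$.

> **ALGORITHM-ALL-NORMS**
>
> 1. For $0\le j\le J$, obtain a $B$-tree $S_j$ from Lemma 5.4 with $p=p_{j+2}$ and $t=4\lambda+3$.
> 2. For $j\le2$, let $F_j=S_j$. For $j\ge3$, obtain $F_j$ by deleting the $p_{j-1}$ costliest edges of $S_j$.
> 3. For each nonempty residue class of indices modulo three, apply Lemma 5.2 to its forests, in increasing order of index, with $\sigma=B+1$.
> 4. Output a minimum spanning tree of the union of the trees from Step 3.

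The output has degree at most $3(2B+3)=O(b\log(1/\delta))$. In Step 3 we have $K=4$. By (4), the trees of Step 1 satisfy
$$\mathrm{top}_\ell(S_j)\le h(\ell)+\frac{h(p_j)}{2\Lambda^2}\qquad(0\le\ell\le p_{j+2}).\tag{5}$$

Fix $\ell$, and choose $j\le J$ with $p_j\le\ell\le p_{j+1}$. Let $T$ be the merged tree for the class of $j$. By (F3), it suffices to bound $\mathrm{top}_\ell(T)$. We divide the $\ell$ costliest edges of $T$ according to the forest $F_i$ that supplies them.

*Indices $i\le j-3$.* The forest $F_i$ supplies at most $4p_{i+2}$ edges. By (5), their cost is at most $4\,\mathrm{top}_{p_{i+2}}(S_i)\le8h(p_{i+2})$. The sum over these indices is at most $16h(p_{j-1})\le16h(\ell)/\Lambda$.

*Index $i=j$.* Suppose that $k$ of the $\ell$ edges come from $F_j$. By (5), they cost at most $h(k)+h(\ell)/\Lambda$.

*Indices $i\ge j+3$.* If there are any, put $q=p_{j+2}$. Then $q\ge\Lambda\ell$ by (4). By (4) and (5), each edge of $F_i$ costs at most
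$$\frac{\mathrm{top}_{p_{i-1}}(S_i)}{p_{i-1}}\le(1+1/\Lambda)\,a(p_{i-1})\le(1+1/\Lambda)\,a(q).$$
At most $\ell-k$ of the $\ell$ edges are of this kind. Concavity gives $h(\ell)\ge h(k)+(\ell-k)(h(q)-h(k))/q$, so
$$h(k)+(\ell-k)a(q)\le h(\ell)+\frac{\ell}{q}h(k)\le(1+1/\Lambda)h(\ell).$$
If there are no such indices, we simply use $h(k)\le h(\ell)$.

Adding the contributions,
$$\mathrm{top}_\ell(T)\le\Bigl((1+1/\Lambda)^2+17/\Lambda\Bigr)h(\ell)\le(1+\delta)h(\ell).$$

For integer costs at most $W$, take $\delta=1/(nW)$. Then $\delta h(\ell)<1$, and integrality gives $\mathrm{top}_\ell(T)\le h(\ell)$. This proves Theorem 3.4. □

## 6 Trees Under Triangle Inequality

In this section we prove Theorem 3.6. Let $T_1$ be a $b$-tree of least total cost, rooted anywhere. Let $T_2$ be a $b$-tree of least bottleneck cost. If that cost is zero, take $T_2$. Otherwise scale it to one.

Call an edge of $T_1$ *short* if its cost is at most $\alpha/2$, *long* if its cost exceeds $\alpha$, and *medium* otherwise. The *claw* of $v$ is the set consisting of $v$ and the children joined to it by short edges. Any two members of a claw are within distance $\alpha$.

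### 6.1 The Construction

We maintain claws, medium edges, and *new* edges taken from $T_2$. Nodes in a common claw count as connected. The *load* of $v$ is the number of new edges at $v$ plus the number of remaining medium edges from $v$ to its children.

> **PROCEDURE-BALANCE**
>
> 1. Delete the long edges.
> 2. While some node $v$ that has not been detached has load greater than $b-3$, do the following. If $v$ has a medium edge to a child, delete one such edge. Otherwise *detach* $v$: remove it from all claws, and delete the medium edge to its parent if there is one.
> 3. If the structure is disconnected, add an edge of $T_2$ between two components as a new edge, and return to Step 2.
> 4. For each $v$, let $x_1,\dots,x_\kappa$ be the children remaining in its claw, in order of increasing distance from $v$.
>    - If $v$ is detached, join them by a path and put $t(v)=\kappa$.
>    - Otherwise put $t(v)=(\kappa+\mathrm{load}(v)+2-b)^+$. Join them all to $v$, and then replace $vx_{i+1}$ by $x_ix_{i+1}$ for $1\le i\le t(v)$.
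> 5. Output a spanning tree of the resulting graph.

New edges are never deleted, so the procedure terminates. In the second case of Step 4 the load is at most $b-3$, so $t(v)\le(\kappa-1)^+$ and the step is well defined.

The final graph is connected, and all its edges cost at most $\alpha$. A detached node has only edges of $T_2$. Any other node has at most two edges in its role as a child, and so has degree at most $2+\mathrm{load}(v)+\kappa-t(v)\le b$.

### 6.2 Bounding the Total Cost

For each node $v$, define:

- $\mu(v)$, the original number of medium edges to its children;
- $r(v)$, the number of those edges deleted because of its load;
- $\nu(v)$, the final number of new edges at $v$.

We claim that
$$t(v)\le\nu(v)-r(v)+3.\tag{6}$$
The right side is nonnegative. Indeed, if $r(v)>0$, then just before the last deletion we had $b-2\le\mathrm{load}(v)\le\mu(v)-r(v)+1+\nu(v)$, and $\mu(v)\le b$.

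If $v$ is not detached, (6) follows from $\kappa+\mu(v)\le b$ and $\mathrm{load}(v)\le\mu(v)-r(v)+\nu(v)$. If $v$ is detached, it follows from $\kappa\le b-r(v)$ and $\nu(v)\ge b-2$.

Call $v$ *big* if $\mu(v)+\nu(v)\ge b/3$. Every node treated in Step 2 is big. Let $N$, $M$ and $q$ be the numbers of big nodes, new edges and long edges, and let $R=\sum_vr(v)$. A deletion counted by $R$ adds at most one component, and a detachment adds at most two. Thus
$$M\le q+R+2N.\tag{7}$$

Let $Q$ be the number of medium and long edges. Each costs more than $1/2$, so $Q\le2c(T_1)$. By (7), $Nb/3\le Q+2M\le3Q+4N$. Since $b\ge24$, we obtain $N\le36c(T_1)/b$.

By the triangle inequality, Step 4 spends at most $\sum_{i\le t(v)}c(vx_i)$ on the claw of $v$ beyond the original cost of that claw. If $v$ is not big and $t(v)>0$, then $\kappa\ge b/2$. The first four terms of its sum then total at most $8/b$ times the original cost of the claw.

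We count all the remaining terms, each of which is at most one. Let $U$ consist of the big nodes and the nodes with $t(v)>4$. The new edges form a forest, so $\sum_{v\in U}\nu(v)\le M+|U|$. By (6) and (7), the number of remaining terms is
$$4N+\sum_{v\in U}(t(v)-4)\le4N+M-R\le q+6N.$$
These terms and the new edges together cost at most $2q+R+8N$.

Charge two units to each long edge, and one unit to each medium edge counted by $R$. All of these edges were deleted, and each is charged at most $2/\alpha$ times its cost. The output therefore costs at most
$$\Bigl(\frac2\alpha+\frac8b\Bigr)c(T_1)+8N\le\Bigl(\frac2\alpha+\frac{296}b\Bigr)c(T_1).$$
This proves Theorem 3.6. □

**Remark:** For $\alpha<2$, such a $b$-tree cannot be found in polynomial time unless P = NP [14, Theorem 7.1]. Running the procedure on $R_m$ and $R_1$, with $b+1$ in place of $b$, gives the same guarantees in polynomial time with degree $b+1$.

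## 7 Lower Bounds

### 7.1 Many Norms Competing for One Node

**Proof of Theorem 3.1:** Let $k=b-1$. Take a path $z_0,\dots,z_{rk}$ and a *hub* joined to $z_0$. All these edges cost one. Add $r$ groups of $k$ *clients*, and give each client its own node among $z_1,\dots,z_{rk}$.

Put $p_i=64^i$. A client in group $i$ is at distance $2e^{-1/p_i}$ from its own path node and at distance $2e^{-2/p_i}$ from the hub. All other distances are two. Every distance lies in $[1,2]$, so the instance is metric.

Let $T_j$ contain the unit edges, join group $j$ to the hub, and join every other client to its own path node. This is a $b$-tree.

Now let $T$ be a spanning tree of maximum degree at most $rk/2$, rooted at $z_0$. Some group $j$ contains at most $k/2$ children of the hub. Define a vector $w$ on the non-root nodes as follows. A client of group $i$ has entry $2e^{-2/p_i}$ if its parent is the hub, and $2e^{-1/p_i}$ otherwise. Every other entry is one. Each entry is at most the cost of the corresponding parent edge, so $\|T\|_p\ge\|w\|_p$ for all $p$.

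Take $p=p_j$, and measure $p$th powers in units of $2^p$. Moving a client of group $i$ from its path node to the hub saves $\psi(64^{j-i})$, where $\psi(z)=e^{-z}-e^{-2z}$. We have $\psi(1)>1/5$ and $\psi(z)\le\min(z,1/z)$.

The tree $T_j$ saves $k\psi(1)$. The vector $w$ saves at most $k\psi(1)/2+2k/63$. Hence
$$2^{-p}\bigl(\|w\|_p^p-\|T_j\|_p^p\bigr)\ge\frac k{10}-\frac{2k}{63}\ge\frac k{15}.$$
Also $2^{-p}\|T_j\|_p^p\le rk+(rk+1)2^{-p}\le2rk$. Therefore
$$\frac{\|w\|_p}{\|T_j\|_p}\ge\Bigl(1+\frac1{30r}\Bigr)^{1/p}\ge1+\frac1{31r\cdot64^r}\ge1+2^{-11r}.$$

For the second statement, take $r=\lfloor(\log_2n-1)/12\rfloor$. Multiply all costs by $2^{12r}$ and round up. The costs are now integers in $[2^{12r},2^{12r+1}]$, so they are metric and at most $n$. Rounding increases any norm by a factor of at most $1+2^{-12r}$, so $\|w\|_p>\|T_j\|_p$ still holds.

The instance has $2rk+2$ nodes, which is at most $n$ for large $n$. Extend the path, with the same costs for its edges and for all other new pairs, until there are $n$ nodes. This adds identical entries to both vectors and preserves the strict inequality. Ratio one thus requires degree greater than $r(b-1)/2=\Omega(b\log n)$. □

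### 7.2 A Chain of Displacements

Let $k=b-1$ and $L\ge0$. Take a path $z_0,\dots,z_{L+1}$ and join a hub $v_i$ to each $z_i$. Call these edges the *frame*. For $0\le i\le L$, add a set $X_i$ of $k$ clients. Each client in $X_i$ has a *left* edge to $v_i$ and a *right* edge to $v_{i+1}$.

The frame with all left edges is a $b$-tree, and so is the frame with all right edges. We call them the left tree and the right tree.

**Lemma 7.1** *Let $s\ge0$. If a $(b+s)$-tree of this graph contains no left edge of $X_0$, then it contains at least $k-is$ right edges of $X_i$, for each $0\le i\le L$.*

**Proof:** Root the tree at $z_0$. Each hub has at most $k+s$ children. The $(i+1)k$ clients in $X_0\cup\dots\cup X_i$ have their parents among $v_1,\dots,v_{i+1}$. At most $i(k+s)$ of them are children of $v_1,\dots,v_i$. The rest are children of $v_{i+1}$, so they lie in $X_i$ and use right edges. □

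**Proof of Theorem 3.2:** Let $L=\lfloor k/s\rfloor$. Give cost one to the right edges, cost $A$ to the left edges of $X_0$, and cost zero to all other edges. The left tree has total cost $kA$, and the right tree has bottleneck cost one.

A $(b+s)$-tree that uses a left edge of $X_0$ has bottleneck ratio at least $A$. By Lemma 7.1, every other $(b+s)$-tree has total cost at least
$$\sum_{i=0}^L(k-is)\ge\int_0^{k/s}(k-ts)\,dt=\frac{k^2}{2s}.$$
Its total-cost ratio is thus at least $k/(2sA)$. For the last assertion, take $A=\sqrt{k/(2s)}$. □

**Proof of Theorem 3.3:** Choose $\theta$ with $\alpha/2<\theta<1$. Give cost one to the right edges. Give cost $\theta$ to the frame and to the left edges of $X_1,\dots,X_L$. Give cost $2\theta$ to every other pair of nodes. All costs lie in $[\theta,2\theta]$, so the instance is metric.

The right tree has bottleneck cost one, so a $b$-tree of bottleneck ratio at most $\alpha$ has no edge of cost $2\theta$. By Lemma 7.1 with $s=0$, it contains every right edge. Comparing it with the left tree, its total-cost ratio is at least
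$$\frac{k(L+1)+\theta(2L+3)}{\theta(kL+2k+2L+3)}.$$
As $L\to\infty$ and $\theta\to\alpha/2$, this tends to
$$\frac{2k/\alpha+2}{k+2}\ge\frac2\alpha-\frac2{b+1}>\gamma.\qquad\square$$

## 8 Concluding Remarks

The logarithmic degree factor of [14] is unnecessary for a single cost objective. For polynomially bounded integer costs, it is exactly what optimality in all norms requires in the worst case. For total and bottleneck cost under the triangle inequality, the pair of ratios $(2,2)$ in [14] improves, as $b$ grows, to the curve on which their product is two, and no further.

Our results concern spanning trees, and the upper bounds for general graphs cannot extend to Steiner trees. Join two terminals by an edge of cost $t$ and also by a path of $t^2$ unit edges. Every solution has ratio at least $t$ in total or bottleneck cost, whatever degree is allowed.

Three questions remain open. Theorem 3.2 holds for every $s\ge1$, but we match it only for $s\ge5$, and the case $s=1$ is of particular interest. We have not determined the leading constant in $\Theta(b\log(1/\delta))$. Finally, we do not know the exact metric trade-off for small $b$.

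## References

[1] P. J. Andersen and C. J. Ras, "Minimum Bottleneck Spanning Trees with Degree Bounds," *Networks*, Vol. 68, 2016.

[2] Y. Azar, L. Epstein, Y. Richter and G. J. Woeginger, "All-Norm Approximation Algorithms," *J. Algorithms*, Vol. 52, 2004.

[3] A. Biniaz, "Euclidean Bottleneck Bounded-Degree Spanning Tree Ratios," arXiv:1911.08529, 2019.

[4] Y. H. Chan, W. S. Fung, L. C. Lau and C. K. Yung, "Degree Bounded Network Design with Metric Costs," *SIAM J. Computing*, Vol. 40, 2011.

[5] S. Fekete, S. Khuller, M. Klemmstein, B. Raghavachari and N. Young, "A Network-Flow Technique for Finding Low-Weight Bounded-Degree Spanning Trees," *J. Algorithms*, Vol. 24, 1997.

[6] T. Fleiner, "A Fixed-Point Approach to Stable Matchings and Some Applications," *Mathematics of Operations Research*, Vol. 28, 2003.

[7] M. Fürer and B. Raghavachari, "Approximating the Minimum-Degree Steiner Tree to within One of Optimal," *J. Algorithms*, Vol. 17, 1994.

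[8] A. Goel and A. Meyerson, "Simultaneous Optimization via Approximate Majorization for Concave Profits or Convex Costs," *Algorithmica*, Vol. 44, 2006.

[9] A. Goel and I. Post, "One Tree Suffices: A Simultaneous O(1)-Approximation for Single-Sink Buy-at-Bulk," *Theory of Computing*, Vol. 8, 2012.

[10] M. X. Goemans, "Minimum Bounded Degree Spanning Trees," *Proc. 47th IEEE Symp. Foundations of Computer Science*, 2006.

[11] S. Ibrahimpur and C. Swamy, "Approximation Algorithms for Stochastic Minimum Norm Combinatorial Optimization," arXiv:2010.05127, 2020.

[12] S. Khuller, B. Raghavachari and N. Young, "Balancing Minimum Spanning Trees and Shortest-Path Trees," *Algorithmica*, Vol. 14, 1995.

[13] T. Király, L. C. Lau and M. Singh, "Degree Bounded Matroids and Submodular Flows," *Combinatorica*, Vol. 32, 2012.

[14] R. Ravi, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz and H. B. Hunt III, "Approximation Algorithms for Degree-Constrained Minimum-Cost Network-Design Problems," *Algorithmica*, Vol. 31, 2001.

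[15] M. Singh and L. C. Lau, "Approximating Minimum Bounded Degree Spanning Trees to within One of Optimal," *J. ACM*, Vol. 62, 2015.

[16] C. Stein and J. Wein, "On the Existence of Schedules That Are Near-Optimal for Both Makespan and Total Weighted Completion Time," *Operations Research Letters*, Vol. 21, 1997.
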